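# Synchronization in Strongly Convergent Fictitious Play: Two Players Versus Three in Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swenson, Kar and Xavier make the period-by-period strategies of fictitious play (FP) converge by letting players best respond, and update their empirical distributions, only at rare random times. They assume that the players' update counts are asymptotically equal. We study how far this assumption can be relaxed in potential games.

For classical FP with two players, exact best responses and a fixed tie-breaking rule, the assumption can be dropped. With three players it cannot be weakened to equality within a factor $1+\varepsilon$: in a two-road congestion game, a simple turn-taking rule keeps play away from equilibrium forever. From a suitable prior, and under a deterministic schedule tailored to the game, failure also occurs on an open set of games whose only equilibrium is strict.

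The congestion example also refutes the general weak-to-strong theorem of Swenson, Kar and Xavier. With step sizes $s^{-\alpha}$, $1/2<\alpha<1$, all its hypotheses hold and its conclusion fails almost surely. For nonincreasing step sizes, their corollary on generalized weakened FP is true exactly when the steps are $O(1/s)$. Finally, for classical FP with vanishing best-response errors, we characterize the deterministic schedules with vanishing, nonsummable rates that give strong learning in all potential games.

**Key words.** game-theoretic learning, fictitious play, asynchronous updates, potential games, strong convergence

## 1. Introduction

In fictitious play (FP) [3], each player best responds to the empirical distributions of her opponents. In potential games these distributions approach the set of Nash equilibria [4], although the strategies actually played need not. Swenson, Kar and Xavier [1] call convergence of the empirical distributions *weak learning* and convergence of the played strategies *strong learning*.

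Their method for passing from one to the other is simple. In round $t$, player $i$ plays and records a deliberate best response with a small probability $\rho_i(t)$. Otherwise she samples from her own empirical distribution and records nothing. The players therefore update at different times. The analysis in [1] controls this through a synchronization assumption, **A.3** below, which makes the ratio of any two players' update counts tend to one.

In a potential game the assumption looks unnecessary. Whoever updates moves uphill on the same potential, so the order of the updates should not matter. We show that this intuition is right for two players and wrong for three.

Our first main contribution is a pair of three-player examples.

- In a congestion game with two identical roads, the players take turns, and each keeps her turn until the next player prefers the other road. The update counts can be kept within any prescribed factor $1+\varepsilon$, and all best responses are exact. Yet play stays away from every equilibrium, almost surely (Theorem 3.1).
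- For each $\varepsilon$ there is an open set of games with a unique equilibrium, which is strict, in which the same small mismatch keeps play far from that equilibrium with high probability (Theorem 4.1). The schedule is deterministic. It depends on the game, and the process starts from a chosen prior.

Our second main contribution is that three players are needed. In every two-player potential game, the strongly convergent variant of classical FP learns without any synchronization, provided that best responses are exact and ties are broken consistently (Theorem 5.1).

The first example has a further consequence. With step sizes $s^{-\alpha}$, $1/2<\alpha<1$, it satisfies **A.3** itself. The general result of [1] (Theorem 5.1 there) and its Corollary 2 are therefore false as stated. For nonincreasing step sizes $\gamma(s)$, that corollary holds if and only if $s\gamma(s)$ is bounded (Theorem 6.2). In particular, the result of [1] for classical FP is correct.

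We also show that the regret in the first example has the largest order that its mismatch allows. For deterministic schedules and vanishing best-response errors, we find the exact replacement for **A.3** for classical FP in potential games (Theorem 6.1).

### 1.1. Related Work

The closest result after [1] is due to Swenson, Kar, Xavier and Leslie [2, Theorem 7.1]. They prove that asynchronous classical FP converges in potential games, again assuming synchronized update counts. Asynchronous stochastic approximation [10], applied to FP in [11], keeps relative update rates bounded below. Asynchrony is known to destabilize gradient play in monotone games [12]. In our identical-interest examples the dynamics remain an ascent method: after the opening rounds, every update strictly raises the potential.

The cycle in Section 3 is the hexagon of Powell's counterexample for coordinate descent [6], and the contrast between two and three players parallels the two-block theorem of Grippo and Sciandrone [7]. Those results concern exact minimization over a block. Powell needs a nonlinear penalty to stop each move. A finite game has a multilinear potential, so here the schedule stops the moves. The work lies in controlling the overshoots while keeping the counts synchronized.

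The two-player proof uses the potential inequality of Monderer and Shapley [4]. It is also related to the improvement principle of Monderer and Sela [8], which Berger [9] used to prove convergence of alternating FP in nondegenerate ordinal potential games. That argument suits updates made one at a time, and the principle can fail when both players update in the same round. We replace it by an approximate convexity property (Lemma 2), which allows any mixture of simultaneous and separate updates and needs no nondegeneracy.

Section 2 fixes notation. Sections 3 and 4 give the examples, and Section 5 treats two players. Section 6 gives the sharp conditions on schedules and step sizes, and Section 7 concludes. Two lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1. Setup and Notation

A finite game has players $1,\dots,n$. Player $i$ has a simplex $\Delta_i$ of mixed strategies, whose vertex set $A_i$ consists of her pure strategies, and a multilinear utility $U_i$. Define the regrets
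$$R_i(p):=\max_{a\in A_i}U_i(a,p_{-i})-U_i(p),\qquad R(p):=\max_iR_i(p).$$
The function $R$ is Lipschitz, and its zero set is the set $NE$ of Nash equilibria. A sequence of profiles approaches $NE$ if and only if its regret tends to zero. A pure strategy is an *$\eta$-best response* if its payoff is within $\eta$ of the maximum.

The game is a *potential game* if some multilinear $\Phi$ satisfies
$$U_i(p_i',p_{-i})-U_i(p)=\Phi(p_i',p_{-i})-\Phi(p)$$
for all $i$, $p$ and $p_i'$. It has *identical interests* if $U_i=\Phi$ for all $i$.

### 2.2. Repeated Play

Step sizes are *admissible* if $1=\gamma(1)>\gamma(2)\ge\gamma(3)\ge\cdots$, $\gamma(s)\to0$ and $\sum_s\gamma(s)=\infty$. The strongly convergent variant of FP from [1] is the following process, with history $(\mathcal F_t)$.

Let $X_i(t)\in\{0,1\}$ indicate that player $i$ *updates* in round $t$, and put
$$\rho_i(t):=\mathbb P(X_i(t)=1\mid\mathcal F_{t-1}),\qquad \ell_i(t):=\sum_{k\le t}X_i(k),\qquad h_i(t):=\sum_{k\le t}\rho_i(k).$$
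In round 1 everyone updates, and $q_i(1)$ is an arbitrary pure strategy. In round $t\ge2$, player $i$ holds an $\eta_t$-best response $b_i(t-1)$ to $q_{-i}(t-1)$, where $\eta_t\to0$. She plays it if $X_i(t)=1$, and otherwise samples from $q_i(t-1)$. Her empirical distribution and her period-by-period strategy are
$$q_i(t)=q_i(t-1)+X_i(t)\,\gamma(\ell_i(t))\,\big(b_i(t-1)-q_i(t-1)\big),$$
$$g_i(t)=\rho_i(t)\,b_i(t-1)+(1-\rho_i(t))\,q_i(t-1).$$
*Strong learning* means that $d(g(t),NE)\to0$ almost surely.

The process is *classical* if $\gamma(s)=1/s$, and *exact* if $\eta_t\equiv0$. We call $(\rho_i)$ the *schedule*. As in [1], it may depend on the history. For a *deterministic* schedule we take the $X_i(t)$ to be independent.

The assumptions of [1] on the schedule are that, almost surely and for all $i,j$:

**A.1.** $\rho_i(t)\to0$.

**A.2.** $h_i(t)\to\infty$.

**A.3.** $h_i(t)/h_j(t)\to1$.

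We measure the failure of **A.3** by the *mismatch*
$$\mu:=\limsup_{t\to\infty}\ \max_{i,j}\ \log\frac{h_i(t)}{h_j(t)}.$$
Thus **A.3** says that $\mu=0$.

### 2.3. Some Useful Properties

Under **A.1** we have $\|g(t)-q(t-1)\|\to0$, so it suffices to study $q(t)$.

By Lévy's extension of the Borel–Cantelli lemmas [14, §12.15], almost surely $\ell_i(t)\to\infty$ if and only if $h_i(t)\to\infty$, and in that case
$$\ell_i(t)/h_i(t)\to1.\tag{2.1}$$

Finally, any order of single updates in which every player occurs infinitely often can be realized by a schedule. Set $\rho_i(t)=t^{-1/2}$ if $i$ is next in the order, and $\rho_i(t)=0$ otherwise. Almost surely every update is eventually carried out, so **A.1** and **A.2** hold. By (2.1), $\mu$ can be computed from the counts $\ell_i$.

## 3. Failure of Learning in a Congestion Game

### 3.1. The Game and the Schedule

Let $\Gamma_0$ be the three-player game with actions $\pm1$ and common payoff
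$$\Phi(x)=-(x_1x_2+x_2x_3+x_3x_1).$$
Up to a factor of two, its payoff differences are those of three drivers who choose between two roads and each pay the load on their road. We identify a mixed strategy with its mean $x_i\in[-1,1]$. If the sum of her opponents' means is nonzero, a player's unique best response is the action of the opposite sign. Ties are broken toward $+1$.

All players start with $+1$, and all update in each of the first $N$ rounds. After that they take turns in the order $1,2,3,1,\dots$ under the following rule.

> A player updates alone, repeatedly, until the next player strictly prefers the action opposite to the one being recorded. The turn then passes.

The updates are spread out in time as in Section 2.3.

### 3.2. Main Result

**Theorem 3.1.** *Let $\gamma$ be admissible with $\sum_s\gamma(s)^2<\infty$, and let $\varepsilon>0$. There are $N$ and $r\in(0,\varepsilon)$ such that the schedule above satisfies **A.1** and **A.2**, and the exact process in $\Gamma_0$ has the following properties almost surely.*

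*(i) $\liminf_{t\to\infty}R(g(t))\ge r/2$.*

*(ii) If $\gamma(s)=1/s$, then $0<\mu\le6r$.*

*(iii) If $s\gamma(s)\to\infty$, then **A.3** holds.*

Parts (i) and (ii) show that **A.3** cannot be replaced by $\mu\le\varepsilon$ for any $\varepsilon>0$, even for classical FP in this one game.

Parts (i) and (iii) apply to $\gamma(s)=s^{-\alpha}$ with $1/2<\alpha<1$. The underlying synchronous algorithm is then a generalized weakened FP in a potential game, so it meets the remaining hypotheses of [1, Theorem 5.1], as verified in [1, Section 6.2]. This contradicts that theorem and [1, Corollary 2]. The faulty step is in the second lemma of the appendix of [1], which infers $|\ell_i-\ell_j|\to0$ from $\ell_i/\ell_j\to1$.

### 3.3. Proof of Theorem 3.1

*The opening.* While everyone updates, the three means share a common value $x(t)$. Since $\sum\gamma(s)=\infty$, this value cannot keep one strict sign forever. When it reaches or crosses zero, $|x(t)|\le\gamma(t)$. If $x(t)=0$, then $|x(t+1)|=\gamma(t+1)$. Hence there are arbitrarily large $N$ with
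$$0<r_0:=|x(N)|\le\gamma(N).$$
Fix such an $N\ge2$. No later update will involve a tie, so by symmetry we may assume $x(N)=-r_0$.

*The turns.* Put $\sigma_k=(-1)^{k-1}$. We claim that in turn $k$ the mover's unique best response is $\sigma_k$, and that she stops at $\sigma_kr_k$, where
$$r_{k-1}<r_k\le r_{k-1}+\gamma_k^*,\qquad r_k<1.\tag{3.1}$$
Here $\gamma_k^*$ is the last step size used in the turn.

In turn 1 both opponents are at $-r_0$. In turn $k\ge2$, by induction, the previous player is at $-\sigma_kr_{k-1}$ and the next player is at $\sigma_kr_{k-2}$. In both cases the sum has sign $-\sigma_k$, so the mover records $\sigma_k$ throughout the turn.

Write her mean as $\sigma_kv$. Initially $v=-r_0$ in turn 1, $v=r_0$ in turn 2, and $v=-r_{k-3}$ in turn $k\ge3$. The next player faces the sum $\sigma_k(v-r_{k-1})$, so the turn ends as soon as $v>r_{k-1}$. An update with step $\gamma$ replaces $v$ by $(1-\gamma)v+\gamma$. Since $r_{k-1}<1$ and the steps are not summable, the turn does end, and (3.1) follows.

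*The overshoots are summable.* In turn $k\ge3$ the mover travels at least $r_k$, and an update with step $\gamma$ moves her by at most $2\gamma$. So $r_k\le2\sum_{\text{turn }k}\gamma$, where the sum runs over the steps used in that turn. The last step is the smallest, so (3.1) gives
$$r_k^2-r_{k-1}^2\le2r_k\gamma_k^*\le4\sum_{\text{turn }k}\gamma^2 .$$
Each player uses each $\gamma(s)$ once, and $r_2\le3\gamma(N)$. Therefore $r:=\lim_k r_k$ satisfies
$$0<r^2\le12\sum_{s\ge N}\gamma(s)^2 .$$
Choose $N$ so large that $r<\min\{\varepsilon,1/2\}$.

*The regret.* During turn $k\ge2$, the sums faced by the two resting players differ by $r_{k-1}+r_{k-2}$. One of these sums thus has absolute value at least $r_{k-2}$. All means lie in $[-r,r]$, so the player facing that sum has regret at least $r_{k-2}(1-r)$. This proves (i).

*The counts.* Let $\Lambda(s):=-\sum_{k=2}^s\log(1-\gamma(k))$. In turn $k\ge3$, the mover's value of $\Lambda(\ell_i)$ increases by
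$$d_k=\log\frac{1+r_{k-3}}{1-r_k}.$$
These numbers increase to $d:=\log\frac{1+r}{1-r}\le3r$. The increments in turns 1 and 2 also lie in $[0,d]$.

The turns of any two players alternate, and an alternating sum of a nondecreasing sequence in $[0,d]$ lies in $[-d,d]$. Turns 1 and 2 add at most $d$ to the discrepancy. Within a turn the discrepancy is monotone. Hence, at all times,
$$|\Lambda(\ell_i)-\Lambda(\ell_j)|\le2d\le6r.$$

If $\gamma(s)=1/s$, then $\Lambda(s)=\log s$, so $\mu\le6r$ by (2.1). Also $\mu>0$, since $d_k\to d>0$. This proves (ii).

For general $\gamma$ and $\ell_j\le\ell_i$,
$$6r\ge(\ell_i-\ell_j)\gamma(\ell_i)=\Big(1-\frac{\ell_j}{\ell_i}\Big)\,\ell_i\gamma(\ell_i).$$
If $s\gamma(s)\to\infty$, this forces $\ell_j/\ell_i\to1$, and (iii) follows from (2.1). ∎

## 4. Failure of Learning with a Unique Strict Equilibrium

The example above has a symmetric game, an adaptive schedule, and a small cycle around a mixed equilibrium. None of these features is essential.

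We now allow a *prior of weight $N$*. This means that in rounds $1,\dots,N$ everyone updates with prescribed actions, and that best responses are exact afterward. It is the case of Section 2.2 in which $\eta_t$ is large for $t\le N$ and zero for $t>N$.

### 4.1. Main Result

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is an open set $\mathcal O$ of $2\times2\times2$ games, containing an identical-interest game, such that every game in $\mathcal O$ has the following properties.*

*(i) It has exactly one Nash equilibrium, and that equilibrium is strict.*

*(ii) There are a prior and a deterministic schedule, with each $\rho_i$ positive and nonincreasing, that satisfy **A.1**, **A.2** and $\mu\le\varepsilon$, and under which the following holds with probability at least $1-\varepsilon$ in the classical process. Every update after the prior is a unique best response, and for all large $t$, both $g_2(t)$ and $g_3(t)$ give probability at most $\varepsilon$ to the equilibrium action.*

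### 4.2. Some Additional Definitions

Fix $r=\min\{\varepsilon/10,\,1/100\}$. The three players have the numerical actions
$$\{-1,1\},\qquad\{r/2,\,2\},\qquad\{r/2,\,3\},$$
and we write $x,y,z$ for the means of their strategies. Let $\Gamma_1$ have the common payoff
$$\Phi=yz+x(z-y).$$

In any game with these actions, let the *slope* $D_i$ be the derivative of $U_i$ in player $i$'s own mean. It depends only on the other two means. The high action is the unique best response if $D_i>0$, and the low action is if $D_i<0$. In $\Gamma_1$,
$$D_1(y,z)=z-y,\qquad D_2(x,z)=z-x,\qquad D_3(x,y)=x+y.$$

For games near $\Gamma_1$ and $c\in[r,2r]$, define $\varphi(c)$, $\psi_+(c)$ and $\psi_-(c)$ by
$$D_1(\varphi(c),c)=0,\qquad D_2(\psi_+(c),c)=0,\qquad D_3(\psi_-(c),\varphi(c))=0.\tag{4.1}$$
In $\Gamma_1$ these functions are $c$, $c$ and $-c$. By the implicit function theorem, in nearby games they exist and are $C^1$-close to these.

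Put $c_k=r\big(2-\frac1{k+3}\big)$ for $k\ge-2$. This sequence increases from $r$ to $2r$. The *planned path* starts at $(\psi_-(c_{-2}),\varphi(c_{-1}),c_0)$ and makes the eight moves below. The depths $y^\circ$ and $z^\circ$ will be chosen in the proof.

| Move | Player | Action | New mean | Mover's slope in $\Gamma_1$ |
|---|---|---|---|---|
| 1 | 1 | high | $\psi_+(c_1)$ | $c_0-c_{-1}>0$ |
| 2 | 2 | low | $y^\circ$ | $c_0-c_1<0$ |
| 3 | 3 | high | $c_2$ | $c_1+y^\circ>r$ |
| 4 | 2 | high | $\varphi(c_3)$ | $c_2-c_1>0$ |
| 5 | 1 | low | $\psi_-(c_4)$ | $c_2-c_3<0$ |
| 6 | 3 | low | $z^\circ$ | $c_3-c_4<0$ |
| 7 | 2 | high | $\varphi(c_5)$ | $z^\circ+c_4>r$ |
| 8 | 3 | high | $c_6$ | $c_5-c_4>0$ |

The path is then at $(\psi_-(c_4),\varphi(c_5),c_6)$. The cycle repeats forever, each time with the indices raised by six and with new depths.

Recording an action $a$ until the mean goes from $v$ to $v'$ multiplies the player's count by $(a-v)/(a-v')$. We call the logarithm of this ratio the *duration* of the move.

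### 4.3. Proof of Theorem 4.1

We take $\mathcal O$ to be a small neighborhood of $\Gamma_1$, shrinking it finitely many times below.

*The equilibrium.* Suppose that an equilibrium of $\Gamma_1$ has $y<2$. Then $D_2\le0$, so $0<z\le x\le1$. Since $z<3$, we also have $D_3=x+y\le0$, which is impossible. So $y=2$. Then $D_3>0$ gives $z=3$, and $D_1>0$ gives $x=1$. This equilibrium is strict.

All equilibria of nearby games lie near $(1,2,3)$, where all three slopes are positive. They therefore equal $(1,2,3)$. This proves (i).

*The planned moves are strict best responses.* In moves 3 and 7 the slope in $\Gamma_1$ exceeds $r$. In each other move, the slope is a function of two levels $c,c'\in[r,2r]$. By (4.1) this function vanishes when $c=c'$, and it is $C^1$-close to $\pm(c-c')$.

So, throughout $\mathcal O$ and in every cycle, each slope has the sign shown in the table and at least half the magnitude. Number the moves of the whole path $m=1,2,\dots$. By the choice of the $c_k$, there is $\kappa>0$ such that the slope in move $m$ has magnitude at least $\kappa/m^2$.

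*Synchronizing the plan.* Let $T$ be player 1's total duration in a given cycle. In $\Gamma_1$ it lies between $2\log\frac{1+r}{1-r}$ and $2\log\frac{1+2r}{1-2r}$. So $3r\le T\le9r$ throughout $\mathcal O$.

Player 2's total duration in the cycle is continuous in $y^\circ$. It is less than $r$ if move 2 has length zero, and it tends to infinity as $y^\circ\downarrow r/2$. Choose $y^\circ$ to make it equal to $T$. Choose $z^\circ$ in the same way for player 3. The planned path then lies in $[-3r,3r]^3$.

Let $\bar v_i(m)$ be player $i$'s planned mean after $m$ moves. Let her planned count $L_i(m)$ be $N$ times the exponential of her total duration so far, and put $L(m)=\max_iL_i(m)$. The three planned counts agree at the end of each cycle, so
$$L_i(m)\ge e^{-9r}L(m),\qquad L(m)\ge Ne^{3r\lfloor m/8\rfloor}.\tag{4.2}$$
If player $i$ makes move $m$ with action $a_m$, put $\nu_m=L_i(m)-L_i(m-1)>0$. By the definition of duration,
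$$L_i(m)\bar v_i(m)=L_i(m-1)\bar v_i(m-1)+a_m\nu_m.\tag{4.3}$$

*The schedule.* Choose a prior of weight $N$ in which the sum of player $i$'s actions is within $3$ of $N\bar v_i(0)$. Put $\omega_m=\min\{1/2,\ \varepsilon2^{-m-2}/\nu_m\}$. Choose $\lambda_m\in(0,1]$ such that $\nu_m/\lambda_m$ is an integer and $\lambda_{m+1}\le\lambda_m\omega_m$.

Give move $m$ a block of $\nu_m/\lambda_m$ consecutive rounds. In that block the mover has rate $\lambda_m$, and the other two players have rate $\lambda_m\omega_m$. The rates are positive, nonincreasing and tend to zero. At the end of block $m$ we have $|h_i-L_i(m)|\le1$. Hence **A.2** holds and $\mu\le9r\le\varepsilon$.

*The process follows the plan.* Let $B_m$ be the number of updates by the mover in block $m$. It has mean $\nu_m$ and variance at most $L(m)$. Let $E$ be the event that no resting player ever updates and that $|B_m-\nu_m|\le L(m)^{2/3}$ for all $m$. By Chebyshev's inequality and (4.2),
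$$\mathbb P(E^c)\le\frac\varepsilon2+N^{-1/3}\sum_{m\ge1}e^{-r\lfloor m/8\rfloor},$$
which is at most $\varepsilon$ for large $N$.

Work on $E$, and suppose that the planned actions were recorded in the first $m\ge0$ blocks. At the end of block $m$, the count $\ell_i$ is within $mL(m)^{2/3}$ of $L_i(m)$. By (4.3), the sum of player $i$'s recorded actions is within $3+3mL(m)^{2/3}$ of $L_i(m)\bar v_i(m)$. Her actual mean $v_i$ has $|v_i|\le3$, so
$$|v_i-\bar v_i(m)|\le\frac{3+6mL(m)^{2/3}}{L_i(m)}\le10(m+1)N^{-1/3}e^{-r\lfloor m/8\rfloor}.$$
For large $N$ this is less than $\min\{r,\ \kappa/(3(m+1)^2)\}$ for every $m\ge0$.

The slopes are $3$-Lipschitz in the maximum norm throughout $\mathcal O$. So the mover's slope at the start of block $m+1$ has the planned sign. It stays constant during the block, because her opponents do not update. By induction, every update is the planned action and is a unique best response.

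Means are monotone within a block, so the process stays in $[-4r,4r]^3$ after the prior. Thus $q_2$ and $q_3$ give weight at most $2r$ to the high actions. Part (ii) now follows from **A.1**. ∎

## 5. Strong Convergence in Two-Player Potential Games

With two players, **A.3** can be dropped. We need only that a player does not change her chosen best response while her opponent is idle.

**B.1.** For $\{i,j\}=\{1,2\}$, if $X_j(t)=0$ then $b_i(t)=b_i(t-1)$.

This holds whenever $b_i(t)$ is a fixed function of $q_j(t)$.

**Theorem 5.1.** *In every two-player potential game, the exact classical process achieves strong learning under **A.1**, **A.2** and **B.1**.*

The schedule may be adaptive, the updates may be correlated, and the two counts may grow at unrelated speeds.

*Proof.* Normalize $\Phi$ to take values in $[0,1]$. Fix a realization in which both players update infinitely often. Let $Y_k$ be the sum of the first $k$ pure strategies recorded by player 2, and put
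$$F(k):=k\max_{a\in A_1}\Phi(a,Y_k/k).$$
Then
$$R_1(q(t))=\frac{F(\ell_2(t))}{\ell_2(t)}-\Phi(q(t)).\tag{5.1}$$
We show that both terms converge.

Put $\zeta(k)=(F(k)-F(1))/(k-1)\in[0,1]$. Lemma 2 (see the appendix), with $\alpha=1$, gives
$$\zeta(k)\le\zeta(\beta)+\delta(k)\quad\text{for }2\le k\le\beta\le k^2,\qquad\text{where }\ \delta(k):=\frac{2+4\log_2k}{k-1}.$$
For an arbitrary $\beta\ge k$, apply this along $k,k^2,k^4,\dots$ to obtain
$$\zeta(k)\le\zeta(\beta)+\sum_{j\ge0}\delta\big(k^{2^j}\big).$$
Since $\delta(k)=O(k^{-1/2})$, the sum tends to zero as $k\to\infty$. Hence $\limsup\zeta\le\liminf\zeta$, and $F(k)/k$ converges.

By Lemma 1, $\Phi(q(t))$ converges and $\liminf_tR_1(q(t))=0$. So (5.1) converges, and its limit is zero. The same argument applies to $R_2$. Thus $d(q(t),NE)\to0$, and **A.1** gives strong learning. ∎

Some condition on ties is needed. Take actions $\{0,1\}$ and the common payoff $x(y-\frac12)$, and start at $(0,0)$. While $x=0$, player 2 is indifferent, so she can repeatedly drive $y$ above $3/4$ and back below $1/2$. If player 1 updates only when $y<1/2$, then $x$ stays at $0$, and her regret exceeds $1/4$ infinitely often.

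## 6. Sharp Conditions for Strong Learning

### 6.1. Schedules in Potential Games

In Sections 3 and 4, one count repeatedly grows by a fixed factor while another stands still. The following condition excludes this.

**B.2.** Almost surely, for all $i,j$ and all sequences $s_k\le t_k$ with $s_k\to\infty$,
$$h_i(t_k)/h_i(s_k)\to1\quad\Longrightarrow\quad h_j(t_k)/h_j(s_k)\to1.$$

It is implied by **A.3** and is much weaker. For example, it holds for $\rho_i(t)=t^{-\alpha_i}$ with arbitrary exponents $\alpha_i\in(0,1)$.

**Theorem 6.1.** *Consider the classical process with $n$ players under **A.1** and **A.2**.*

*(i) In a potential game with $0\le\Phi\le1$, the exact process satisfies $\limsup_tR(g(t))\le8n\mu$ almost surely.*

*(ii) Under **B.2**, strong learning holds in every potential game, for every sequence $\eta_t\to0$.*

*(iii) If a deterministic schedule violates **B.2**, then strong learning fails for some identical-interest game, some deterministic $\eta_t\to0$, and some choice of $\eta_t$-best responses.*

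Theorem 3.1 gives regret at least $\mu/12$ in a fixed game for arbitrarily small $\mu>0$. So the linear dependence on $\mu$ in (i) is optimal.

*Proof.* For (i) and (ii), normalize $0\le\Phi\le1$ and fix a realization satisfying (2.1). Put $u_i(t)=\sum_{k\le\ell_i(t)}1/k$ and $u=\sum_iu_i$. Then $u_i(t)-\log h_i(t)$ tends to Euler's constant for every $i$.

Fix $\varepsilon>0$, and suppose $R_i(q(s))\ge\varepsilon$. Let $s'$ be the first round with $u(s')-u(s)\ge\varepsilon/4$. By (8.2) in the appendix, $R_i(q(t))\ge\varepsilon/2$ for $s\le t<s'$. Since $u(s')-u(s)$ is bounded, summing (8.1) gives
$$\Phi(q(t))-\Phi(q(s))\ge\frac\varepsilon2\big(u_i(t)-u_i(s)\big)-o(1)\qquad(s\le t\le s'),\tag{6.1}$$
uniformly as $s\to\infty$. Moreover, some player $j$ has $u_j(s')-u_j(s)\ge\varepsilon/(4n)$.

(i) By the definition of $\mu$,
$$u_i(s')-u_i(s)\ge\frac{\varepsilon}{4n}-2\mu-o(1).$$
If $\varepsilon>8n\mu$, then by (6.1) the potential gains a fixed positive amount between any late such $s$ and $s'$. The potential converges by Lemma 1, so there are only finitely many such $s$.

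(ii) By **B.2**, $u_i(s')-u_i(s)$ is bounded below by a positive constant for all late such $s$. The potential again gains a fixed amount, so it suffices to show that $\Phi(q(t))$ converges. We use the standard argument from Sard's theorem, as in [13].

Every equilibrium is a critical point of $\Phi$ restricted to the relative interior of a face of $\prod_i\Delta_i$. So the compact set $\Phi(NE)$ has measure zero. If $\Phi(q(t))$ does not converge, choose an interval $[a,b]$ with $a<b$ that misses $\Phi(NE)$ and lies strictly between the lower and upper limits. Choose $\varepsilon>0$ with $R\ge\varepsilon$ on $\Phi^{-1}([a,b])$, and let $c=(a+b)/2$.

From any late round $s$ with $\Phi(q(s))\ge c$, the process reaches a later round with $\Phi\ge c$ without going below $a$. Indeed, if $\Phi(q(s))>b$ we take round $s+1$, and otherwise we take $s'$ and use (6.1). Iterating, $\Phi(q(t))\ge a$ for all large $t$, a contradiction.

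(iii) After passing to a subsequence, there are players $i\ne j$, a number $\delta>0$, and disjoint intervals $(s_k,t_k]$ such that
$$\frac{h_i(t_k)}{h_i(s_k)}\to1,\qquad\frac{h_j(t_k)}{h_j(s_k)}\ge1+3\delta,\qquad\frac{h_l(t_{k-1})}{h_l(s_k)}\to0\quad(l=i,j).$$
Give all players the actions $\{0,1\}$ and the common payoff $x_i(x_j-c)$, where $c=\delta/(1+2\delta)$. Let $s_k'$ be the first round with $h_j\ge(1+\delta)h_j(s_k)$. Let player $j$ record $1$ when she updates in an interval $(s_k,s_k']$, and $0$ otherwise. All other players best respond exactly.

By (2.1), almost surely $x_j(s_k')\to\delta/(1+\delta)>c$, whereas
$$x_j(t)\le\frac{\delta}{1+3\delta}+o(1)<c\qquad\text{for }t_k\le t\le s_{k+1}\text{ and large }k.$$
So player $i$ eventually records $1$ only inside the intervals $(s_k,t_k]$. For large $k$, the number of times she has done so by round $s_{k+1}$ is at most
$$\ell_i(t_{k-1})+\ell_i(t_k)-\ell_i(s_k)=o(\ell_i(s_k)).$$
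Hence $x_i(t)\to0$, and $R_i(q(s_k'))\to\delta/(1+\delta)-c>0$.

Player $j$'s prescribed action in round $t$ is an $x_i(t-1)$-best response. By Egorov's theorem, there is a deterministic $\eta_t\to0$ such that, with probability at least $1/2$, we have $x_i(t-1)\le\eta_t$ for all $t$. Let player $j$ switch to exact best responses if this bound ever fails. The resulting process uses only $\eta_t$-best responses, and it fails to converge with probability at least $1/2$. ∎

### 6.2. Step Sizes in Generalized Weakened FP

We use the following result of Leslie and Collins [5, Corollary 5]; see also [2, Theorem 4.1]. Consider a two-player zero-sum game, a potential game, or a generic $2\times m$ game. Let $\gamma(s)\to0$ and $\sum\gamma(s)=\infty$, and suppose that
$$\tilde q_i(s+1)=\tilde q_i(s)+\gamma(s+1)\big(\tilde a_i(s+1)-\tilde q_i(s)\big),$$
where $\tilde a_i(s+1)$ is an $o(1)$-best response to $\tilde q_{-i}(s)$. Then $d(\tilde q(s),NE)\to0$.

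**Theorem 6.2.** *For admissible step sizes $\gamma$, the following are equivalent.*

*(a) $\sup_ss\gamma(s)<\infty$.*

*(b) In all three classes of games above, strong learning holds under **A.1**–**A.3** for every $\eta_t\to0$.*

*(c) In matching pennies, every exact process satisfying **A.1**–**A.3** achieves strong learning.*

*Proof.* (a)⇒(b). This is the embedding argument of [1], with the faulty estimate replaced. Let $\tilde q_i(s)$ be player $i$'s empirical distribution after her $s$-th update, so that $q_i(t)=\tilde q_i(\ell_i(t))$. If $\gamma(s)\le C/s$, then
$$\|\tilde q_j(s)-\tilde q_j(s')\|\le2C\,|\log(s/s')|.$$
By **A.3** and (2.1), it follows that $\|q(t)-\tilde q(\ell_i(t))\|\to0$ for every $i$. Player $i$'s $(s+1)$-th recorded action is therefore an $o(1)$-best response to $\tilde q_{-i}(s)$. By the quoted result $\tilde q(s)$ approaches $NE$, and hence so do $q(t)$ and $g(t)$.

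(b)⇒(c) is immediate.

(c)⇒(a). Suppose $s_k\gamma(s_k)\to\infty$, and put $n_k=\lceil1/\gamma(s_k)\rceil=o(s_k)$. Pass to a subsequence with $s_k-n_k>s_{k-1}$. Let the players update alternately, except when both counts equal $s_k-n_k$. At that point player 1 makes $n_k$ updates in a row, and then player 2 does the same. The ratio of the counts tends to one, so Section 2.3 gives a schedule satisfying **A.1**–**A.3**.

With a fixed tie-breaking rule, player 1 records the same action throughout each run. After the run, her other action has weight at most $(1-\gamma(s_k))^{n_k}\le1/e$. The unique equilibrium gives it weight $1/2$, so strong learning fails. ∎

## 7. Conclusions

For classical FP in potential games, the role of the synchronization assumption of [1] depends on the number of players. Two players who best respond exactly and break ties consistently do not need it. Three players can be kept from equilibrium by an arbitrarily small mismatch. For nonincreasing step sizes that are not $O(1/s)$, the assumption no longer guarantees the conclusions of [1].

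Our examples use schedules in which players update in bursts. They do not address the equal deterministic rates $\rho_i(t)=t^{-\alpha}$ suggested in [1]. We also leave open whether Theorem 5.1 extends to all admissible step sizes.

## Appendix

Throughout, the process is classical, the potential takes values in $[0,1]$, and we fix a realization in which every player updates infinitely often.

### Some Useful Inequalities

Put $\theta_i(t)=X_i(t)/\ell_i(t)$. Then $\sum_t\theta_i(t)=\infty$ and $\sum_t\theta_i(t)^2<\infty$.

Replacing $q_j(t-1)$ by $q_j(t)$ changes any value of $\Phi$ by at most $\theta_j(t)$. Carry out the updates of round $t$ one player at a time. Player $i$'s update then changes $\Phi$ by at least
$$\theta_i(t)\Big(R_i(q(t-1))-\eta_t-2\sum_{j<i}\theta_j(t)\Big).$$
Using $2\theta_i\theta_j\le\theta_i^2+\theta_j^2$, we obtain an asynchronous form of the inequality of [4]:
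$$\Phi(q(t))-\Phi(q(t-1))\ge\sum_i\theta_i(t)\big(R_i(q(t-1))-\eta_t-n\theta_i(t)\big).\tag{8.1}$$
The same bound on changes of $\Phi$ gives
$$|R_i(q(t))-R_i(q(t-1))|\le2\sum_j\theta_j(t).\tag{8.2}$$

### Intermediate Results

**Lemma 1.** *For an exact process, $\Phi(q(t))$ converges, and $\liminf_tR_i(q(t))=0$ for each $i$.*

*Proof.* By (8.1), the bounded sequence $\Phi(q(t))+n\sum_{k\le t}\sum_i\theta_i(k)^2$ is nondecreasing. So $\Phi(q(t))$ converges, and $\sum_t\theta_i(t)R_i(q(t-1))<\infty$. Since $\sum_t\theta_i(t)=\infty$, the lower limit is zero. ∎

Lemma 1 does not say that the regrets are small at the same time, and in Section 3 they never are. The next lemma is where having two players matters. It says that the function $F$ from Section 5 is convex up to a logarithmic error. For integers $1\le\alpha<\beta$, let $F_{\alpha,\beta}$ be the affine function that agrees with $F$ at $\alpha$ and $\beta$.

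**Lemma 2.** *For an exact two-player process satisfying **B.1**,*
$$F(k)\le F_{\alpha,\beta}(k)+2+2\log_2\beta\qquad(\alpha\le k\le\beta).$$

*Proof.* Write $\Phi(p_1,p_2)=p_1^\top Mp_2$, where $M$ has entries in $[0,1]$. Then $F(k)=\max_aa^\top MY_k$, and $0\le F(k)-F(k-1)\le1$.

Let $\tau_k$ be the round of player 2's $k$-th update, and let $e_k$ be the action she records. For $k\ge2$, let $V_k$ be the sum of player 1's recorded actions before round $\tau_k$. Thus $e_k$ maximizes $V_k^\top Me$ over $e\in A_2$.

Let $m_k$ be the number of player 1's updates in rounds $\tau_k,\dots,\tau_{k+1}-1$, and let $W_k=V_{k+1}-V_k$ be the sum of the actions recorded in them. Call $k$ *occupied* if $m_k\ge1$.

Each of these $m_k$ actions is a best response to $Y_k$, except possibly one recorded in round $\tau_k$. That action $a$ is a best response to $Y_{k-1}$, so $a^\top MY_k\ge F(k-1)\ge F(k)-1$. Therefore
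$$W_k^\top MY_k\ge m_kF(k)-\mathbf 1\{k\text{ is occupied}\},\qquad W_k^\top MY_l\le m_kF(l)\ \text{ for all }l.\tag{8.3}$$

*Step 1: an averaged chord inequality.* For $\alpha<s<s'\le\beta$, the optimality of $e_s$ and $e_{s'}$ gives
$$(V_{s'}-V_s)^\top M(e_{s'}-e_s)\ge0.$$
Sum over all such pairs, and expand $V_{s'}-V_s=\sum_{s\le k<s'}W_k$. The result is
$$\sum_{\alpha<k<\beta}W_k^\top M\big[(k-\alpha)Y_\beta+(\beta-k)Y_\alpha-(\beta-\alpha)Y_k\big]\ge0.$$
Divide by $\beta-\alpha$ and apply (8.3). For every pair $\alpha<\beta$ this gives
$$\sum_{\alpha<k<\beta}m_k\big(F(k)-F_{\alpha,\beta}(k)\big)\le\#\{k\text{ occupied}:\alpha<k<\beta\}.\tag{8.4}$$

*Step 2: unoccupied intervals.* Suppose that no $k$ strictly between $\alpha$ and $\beta$ is occupied. Then **B.1** gives $e_{\alpha+1}=\dots=e_\beta$. So $Y_k$ is affine in $k$ on $[\alpha,\beta]$, and $F$, as a maximum of affine functions, is convex there.

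*Step 3: halving over level sets.* Fix $\alpha<\beta$, put $f=F-F_{\alpha,\beta}$, and let $H=f(k_0)$ be the maximum of $f$ on the integers of $[\alpha,\beta]$. We may assume $H>0$.

For $0\le c<H$, let $\alpha_c<k_0<\beta_c$ be the nearest integers on either side of $k_0$ at which $f\le c$. They exist because $f(\alpha)=f(\beta)=0$. Let $K(c)$ be the number of occupied indices strictly between them.

We have $K(c)\ge1$. Otherwise Step 2 would make $f$ convex on $[\alpha_c,\beta_c]$, and this would give $f(k_0)\le c$.

On $[\alpha_c,\beta_c]$ we have $F_{\alpha_c,\beta_c}\le F_{\alpha,\beta}+c$. Applying (8.4) to this interval therefore gives
$$\sum_{\alpha_c<k<\beta_c}m_k\big(f(k)-c\big)\le K(c).$$
Every term is nonnegative. If $c+2<H$, each index counted by $K(c+2)$ contributes at least $2$. Hence $2K(c+2)\le K(c)$.

Let $J$ be the largest integer with $2J<H$. Then
$$2^J\le2^JK(2J)\le K(0)\le\beta,$$
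and so $H\le2J+2\le2+2\log_2\beta$. ∎
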